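# Polynomial pivot rules for exterior point simplex algorithms: a randomized strongly polynomial bound for networks and an equivalence for linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Network Exterior Point Simplex Algorithm (NEPSA) of Paparrizos, Samaras and Sifaleras leaves its starting tree and the weights of its direction to the user. We show that, with a modified big $M$ start and random real weights, it solves every uncapacitated minimum cost flow problem with $n$ nodes, real supplies and nonnegative real costs in $O(n^2\log n)$ expected iterations. Cost ties are resolved lexicographically; otherwise the pivoting steps are unchanged. We then consider arbitrary feasible starting bases of nondegenerate problems, keeping the entering rule and allowing any leaving rule that lowers the cost. Every such rule that sees only the signs of the reduced costs is exponential, even on networks. A randomized rule that solves auxiliary problems is strongly polynomial for totally unimodular matrices. For general linear programs, a polynomial leaving rule exists if and only if the simplex method has a polynomial pivot rule.

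*Key words:* Minimum Cost Network Flow Problem, Exterior Point Algorithm, Simplex Algorithm, Strongly Polynomial Algorithm.

*MSC:* 90C35, 90C49, 90C05, 68W20

## 1 Introduction

Simplex type algorithms are standard tools for the Minimum Cost Network Flow Problem (MCNFP), although Zadeh [20] showed that their most natural versions can need exponentially many pivots. Polynomial versions were obtained by letting a scaling algorithm steer the pivots. For $n$ nodes and $m$ arcs, the strongly polynomial bound for Orlin's primal algorithm [13] is $O(nm^2\log n)$ pivots. On uncapacitated networks, the best dual strategy of Orlin, Plotkin and Tardos [14] makes $O(n^2\log n)$ pivots. When pivots may not worsen the objective, the best strongly polynomial bound we know in the literature is $O(n^3\log n)$ [11], [14]. Capacitated networks are also treated in [3].

Exterior point simplex algorithms were introduced by Paparrizos [15] and developed for general linear programs in [17], in the hope that infeasible bases would provide shortcuts. Paparrizos, Samaras and Sifaleras [16] gave the network version, NEPSA, and proved it finite on nondegenerate problems. They gave no polynomial bound, and they asked how it behaves under degeneracy and on Zadeh's instances. Our subject is whether such an algorithm can be polynomial.

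The main result, Theorem 4, is that NEPSA itself is strongly polynomial in expectation, once its starting tree and weights are suitably chosen. On an uncapacitated network with nonnegative costs, and with cost ties resolved lexicographically, its expected number of iterations is at most
$$16n^2\ln(8n^2)+n+1 .$$
The supplies may be degenerate. The algorithm performs no scaling, contraction or restart. The same theorem gives a one-line dual network simplex rule that never worsens the objective and improves the $O(n^3\log n)$ bound by a factor $n$, at the price of randomization. We work with exact real arithmetic and exact random samples.

We also determine what is possible from an arbitrary feasible basis of a nondegenerate problem, when only the leaving rule may be changed.

- Rules that see only the signs of the reduced costs need exponentially many pivots on some networks (Theorem 5).
- A randomized rule that solves auxiliary problems is strongly polynomial for totally unimodular matrices (Theorem 7).
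- For general linear programs, a polynomial leaving rule exists exactly when the simplex method has a polynomial pivot rule (Theorem 8).

Several ingredients come from earlier work. The run analysed in Section 4 follows a parametric path in the sense of Gass and Saaty [9]. Random parametric paths for totally unimodular problems are studied in [4] and [6]. Comparing a cone with a translate of itself is a technique of Dadush and Hähnle [6], whose $O(n^3\log n)$ diameter bound uses paths that need not be monotone. Our accounting of arcs with large flow follows Orlin [12], and perturbing all nodes in one direction underlies Cunningham's strongly feasible trees [5]. The new step is Theorem 3, which shows that only groups of nodes with a noticeable supply contribute to the pivot rate.

The shrinking set of dual infeasible variables in Section 5 is shared with the monotonic build-up algorithm [2]. Without such a restriction, short pivot sequences through infeasible bases are known to exist [8].

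Section 2 fixes the notation and Section 3 describes the algorithm. Section 4 proves its correctness and the iteration bound. Section 5 treats arbitrary starting bases, and Section 6 concludes.

## 2 Notations and definitions

Consider the linear program
$$\min\{c^{\top}x:\ Ax=b,\ x\ge0\},\tag{1}$$
where $A$ has full row rank and columns $A_j$. A basis $T$ determines a basic solution $x$, its cost $z(T)$, dual variables $w$, reduced costs $s=c-A^{\top}w$, and tableau columns $h_j=A_T^{-1}A_j$ with entries $h_{kj}$. It is *feasible* if $x\ge0$ and *dual feasible* if $s\ge0$. We put $P=P(T)=\{j:s_j<0\}$ and let $Q$ contain the other nonbasic indices.

For the uncapacitated MCNFP, $A$ is the node–arc incidence matrix with one row deleted, $b_v$ is the supply of node $v$, bases are spanning trees, and $s_{ij}=c_{ij}-w_i+w_j$. We write $b(S)=\sum_{v\in S}b_v$, and likewise for other vectors.

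NEPSA starts from a feasible basis and positive weights $\lambda_j$, $j\in P$. Its direction $d$ is given by
$$d_P=\lambda_P,\qquad d_Q=0,\qquad d_T=-\sum_{j\in P}\lambda_jh_j .$$
It stops when $P=\emptyset$, and it reports unboundedness if $P\neq\emptyset$ and $d\ge 0$. Otherwise the leaving index $k$ attains
$$a=\min\{x_i/(-d_i):\ i\in T,\ d_i<0\},\tag{2}$$
with ties going to the least index. The entering index attains $\theta=\min\{\theta_1,\theta_2\}$, where
$$\theta_1=\min\{-s_j/h_{kj}:j\in P,\ h_{kj}>0\},\qquad \theta_2=\min\{-s_j/h_{kj}:j\in Q,\ h_{kj}<0\}.\tag{3}$$
The iteration is of *type A* if the entering index comes from $P$, and of *type B* otherwise. The leaving index joins $Q$, and
$$s'_j=s_j+\theta h_{kj},\qquad z'=z-\theta x_k .\tag{4}$$

The vector $x+td$ is the only solution of $Ay=b$ with $y_P=t\lambda_P$ and $y_Q=0$. Hence $x+ad$ is also the point with parameter $a$ on the ray of the next basis. By induction, $a$ never decreases, and $x+td\ge0$ for $t$ between the previous value of $a$ (initially 0) and the current one. This is the second, feasible flow of [16].

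The costs are *generic* if every nonbasic reduced cost of every basis is nonzero. Problem (1) is *nondegenerate* if, in addition, every basic variable of every basis is nonzero. Generic costs are obtained by symbolically adding $\delta^j$ to $c_j$, that is, by comparing lexicographically.

## 3 Description of the algorithm

### *3.1 Analytic description*

The input is an uncapacitated network with node set $N$, $|N|=n$, real supplies with $b(N)=0$, and costs $c\ge0$.

Add a root $r$ and, for each $v\in N$, arcs $(r,v)$ and $(v,r)$ of cost $M=1+n\max_e c_e$. Call this network $G_M$. We assume that its costs are generic, using the symbolic perturbation if necessary. An optimal flow of $G_M$ either avoids $r$ and solves the input, or shows that the input is infeasible [1].

Draw independent weights $\lambda_v=1+\xi_v$, where $\xi_v$ is exponential with mean 1, and put $U=1+\max_v|b_v|$. For each $v\in N$ add

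- a node $v'$ with demand $U\lambda_v$,
- an arc $q_v=(v,v')$ of cost $2M$,
- an arc $p_v=(r,v')$ of cost $0$.

The root receives supply $U\lambda(N)$, and the arcs $q_v$ receive the least indices.

The starting tree consists of the arcs $(r,v)$ and $q_v$. They carry the positive flows $U\lambda_v-b_v$ and $U\lambda_v$. With $w_r=0$ we have $w_v=-M$ and $w_{v'}=-3M$, so $P=\{p_v:v\in N\}$. The weight of $p_v$ is $\lambda_v$.

### *3.2 Pseudo code*

**Algorithm 1** NEPSA with a randomized big $M$ start

```
Require: an uncapacitated network, supplies b, costs c ≥ 0
1: Draw λ and build the extended network of Section 3.1
2: T = {(r,v), q_v : v ∈ N},  P = {p_v : v ∈ N}
3: while P ≠ ∅ do
4:     Choose the leaving arc by (2)
5:     Choose the entering arc by (3)
6:     Update T, P, Q, x, s and d
7: end while
8: Return the flow on the arcs of G_M
```

### *3.3 The flows on a tree*

Let $T$ be a spanning tree of $G_M$, rooted at $r$, and let $S_e\subseteq N$ be the set of nodes below $e\in T$. The arc $e$ is *upward* if it leaves $S_e$ and *downward* if it enters $S_e$.

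For $\tau\ge0$, let $\Pi(\tau)$ be the problem on $G_M$ in which $v$ has supply $b_v-\tau\lambda_v$ and $r$ has supply $\tau\lambda(N)$. The flow of $T$ in this problem is
$$y^T_e(\tau)=\begin{cases}b(S_e)-\tau\lambda(S_e),& e\text{ upward},\\ \tau\lambda(S_e)-b(S_e),& e\text{ downward}.\end{cases}\tag{5}$$

Since the costs are generic, $\Pi(\tau)$ has a unique optimal flow $y(\tau)$. It equals $y^T(\tau)$ whenever $T$ is dual feasible and $y^T(\tau)\ge0$. We then say that $T$ *carries* $y(\tau)$. The flow we seek is $x^*=y(0)$, which does not depend on $\lambda$.

## 4 Proofs of correctness and of the iteration bound

**Theorem 1** *With probability one, Algorithm 1 makes $K<2^n$ iterations of type B, then $n$ iterations of type A, and returns $x^*$. There are numbers $U=\tau_0>\tau_1>\dots>\tau_K>\tau_{K+1}=0$ with the following properties.*

*(i) After $i\le K$ iterations, the basis consists of all arcs $q_v$ and a tree $T_i$ of $G_M$ that carries $y(\tau)$ for $\tau_{i+1}\le\tau\le\tau_i$.*

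*(ii) Iteration $i\le K$ replaces a downward arc by an upward arc with the same set $S$ below it, and $\tau_i=b(S)/\lambda(S)$.*

**Proof** With probability one, the numbers $b(S)/\lambda(S)$ with $b(S)>0$ are distinct for distinct sets $S$. Assume this.

Suppose the basis consists of all $q_v$ and a tree $T_i$ carrying $y(\tau_i)$, as it does for $i=0$. The flow $x+td$ equals $t\lambda_v$ on $p_v$, equals $(U-t)\lambda_v$ on $q_v$, and equals $y^{T_i}(U-t)$ on $G_M$. Thus (2) gives $a\le U$. Put $\tau_{i+1}=U-a$. Then $T_i$ carries $y(\tau)$ on $[\tau_{i+1},\tau_i]$.

If $a<U$, then by (5) the leaving arc is downward, and its set $S$ satisfies $\tau_{i+1}=b(S)/\lambda(S)$. The candidates in (3) are the arcs $p_v$ with $v\in S$ and the arcs of $G_M$ leaving $S$. For $v\in S$ we have
$$-s_{p_v}=2M-w_v>M-w_v=s_{vr}.$$
So $\theta_2<\theta_1$, and an arc of $G_M$ leaving $S$ enters. By (4) the new tree is dual feasible, and it carries $y(\tau_{i+1})$.

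The arc above $S$ is now upward, so the next leaving arc of $G_M$ has a different set. Hence the $\tau_i$ strictly decrease, no set occurs twice, and $K<2^n$.

If $a=U$, some $q_v$ leaves, by the least index rule. The only other arc at $v'$ is $p_v$, so it enters. The vector $x+Ud\ge0$ is unchanged, and every remaining basic $q_u$ still has ratio $U$. This step therefore repeats until $P=\emptyset$. The final flow on $G_M$ is $y^{T_K}(0)=x^*$. □

The following objects are used only in the analysis, and none depends on $\lambda$. For $\tau>0$ let
$$F(\tau)=\{e:\ x^*_e>4n\tau\}.$$
This is a forest. The node sets of its components, including single nodes, are the *clusters*. A cluster $C$ not containing $r$ is *active* if $b(C)\ge\tau/2$, and *passive* otherwise. Let $\kappa(\tau)$ be the number of active clusters.

**Theorem 2** *For every arc $e$ and $0\le\tau\le U$, we have $|y_e(\tau)-x_e^*|\le\tau\lambda(N)$. Moreover, $\kappa$ is a step function and*
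$$\int_0^\infty\kappa(\tau)\,\frac{d\tau}{\tau}\le 2n\ln(8n^2).$$

**Proof** By Theorem 1 and (5), $y_e$ is continuous and piecewise linear, with slopes of absolute value at most $\lambda(N)$. This proves the first claim.

As $\tau$ decreases, clusters only merge. The sets that are ever clusters without $r$ therefore form a laminar family of fewer than $2n$ sets. Each is a cluster for an interval of values of $\tau$.

If $C$ is such a cluster at $\tau$, every arc leaving it has $x^*_e\le4n\tau$. At most $n$ arcs have $x^*_e>0$, so $b(C)\le4n^2\tau$. Thus $C$ can be active only for
$$b(C)/(4n^2)\le\tau\le2b(C),$$
and it contributes at most $\ln(8n^2)$ to the integral. □

The next theorem is the heart of the proof. Its bound involves the number of active clusters, and not the number of tree arcs.

**Theorem 3** *Fix $\tau>0$ and $0<\gamma\le1/2$. Let $\mathcal E(\tau,\gamma)$ be the event that some tree $T\supseteq F(\tau)$ carries $y(\tau)$ and has an upward arc $e\notin F(\tau)$ with $y_e(\tau)<\gamma\tau$. Then*
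$$\Pr[\mathcal E(\tau,\gamma)]\le2\gamma\,\kappa(\tau).$$

**Proof** Write $F=F(\tau)$ and $\Lambda=[1,\infty)^N$. For each dual feasible tree $T\supseteq F$ define
$$\mathcal C_T=\{\lambda\in\mathbb R^N:\ y^T_e(\tau)\ge0\text{ for all }e\in T\setminus F\}.$$
For $\lambda\in\mathcal C_T$, the flow $y^T(\tau)$ is the unique optimum of the relaxation of $\Pi(\tau)$ in which arcs of $F$ are free in sign. If $\lambda\in\mathcal C_T\cap\mathcal C_{T'}$ with $T\ne T'$, the two flows coincide, so an arc of $T\setminus T'$ has zero flow. By (5) this puts $\lambda$ on a hyperplane. Hence the sets $\mathcal C_T$ are disjoint up to probability zero.

*Step 1: the arcs that can have small flow.* Fix $T$ with $\mathcal C_T\cap\Lambda\neq\emptyset$, and contract the clusters. This gives a rooted tree with arc set $T\setminus F$.

For $\lambda\in\mathcal C_T\cap\Lambda$, a passive cluster $C$ has net inflow $\tau\lambda(C)-b(C)>\tau/2$. So at least one tree arc enters $C$. If only one does, its flow exceeds $\tau/2$.

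Call an upward arc of the contracted tree *exposed* unless it is the only arc entering a passive cluster. This notion does not depend on $\lambda$. Every upward arc with flow below $\gamma\tau$ is exposed.

*Step 2: charging exposed arcs.* We assign to each exposed arc $e$ an active cluster $C(e)$, from which a path of upward arcs ends with $e$. Each active cluster will be used at most twice.

Consider a passive cluster whose parent arc is upward. Every arc entering it comes from a child and is upward, and there is at least one. Mark one of them, and link it to the parent arc. These links partition the upward arcs into paths. Each path starts at an active cluster, and different paths start at different clusters. An unmarked upward arc is the last arc of its path.

Starting from an exposed arc $e$, walk backwards as long as the tail cluster is passive and has exactly one entering arc. The walk stops at a cluster $J$ that is active, or passive with at least two entering arcs. Since $e$ is the first exposed arc above $J$, different exposed arcs give different clusters $J$.

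- If $J$ is active, put $C(e)=J$.
- Otherwise take an unmarked arc entering $J$, and let $C(e)$ be the start of the path that it ends.

Each of the two cases uses an active cluster at most once.

*Step 3: translating $\mathcal C_T$.* Fix a node $u_C$ in each active cluster $C$, the same for all trees. Let $e$ be exposed, let $v$ be its head, and put $u=u_{C(e)}$. Let $g=\chi_v-\chi_u$, where $\chi$ denotes a unit vector and $\chi_r=0$.

Replacing $\lambda$ by $\lambda+\gamma g$ sends $\gamma\tau$ more units along the tree path from $u$ to $v$. Outside $F$, that path consists of upward arcs, traversed forwards, and it contains $e$. Therefore $\mathcal C_T+\gamma g\subseteq\mathcal C_T$, and $y^T_e(\tau)\ge\gamma\tau$ on $\mathcal C_T+\gamma g$.

The density of $\lambda$ is $\rho(\lambda)=\exp(n-\lambda(N))$ on $\Lambda$ and zero elsewhere. The coordinates of $g$ sum to at most zero, and only $g_u$ is negative. So $\rho(\lambda+\gamma g)\ge\rho(\lambda)$ whenever $\lambda_u\ge1+\gamma$. It follows that
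$$\Pr[\lambda\in\mathcal C_T,\ y^T_e(\tau)<\gamma\tau]\le\int_{\mathcal C_T}\big(\rho(\lambda)-\rho(\lambda+\gamma g)\big)\,d\lambda\le\Pr[\lambda\in\mathcal C_T,\ \lambda_u<1+\gamma].$$

Sum over the exposed arcs, and then over $T$. By Step 2 and disjointness,
$$\Pr[\mathcal E(\tau,\gamma)]\le2\sum_{C\text{ active}}\Pr[\lambda_{u_C}<1+\gamma]\le2\gamma\,\kappa(\tau).\qquad□$$

**Theorem 4** *Consider an uncapacitated MCNFP with $n$ nodes, real supplies and nonnegative real costs, with the costs of $G_M$ made generic. The expected number of iterations of Algorithm 1 is at most*
$$16n^2\ln(8n^2)+n+1 .$$
*If the supplies are integers, with $\sigma$ source nodes and total supply $B\ge1$, it is also at most $8n\sigma\ln(8nB)+n+1$.*

**Proof** Since $\mathbb E\,e^{\xi_v/2}=2$, Markov's inequality gives
$$\Pr[\lambda(N)\ge4n]\le(2e^{-3/2})^n\le2^{-n},\qquad \Pr[\lambda(N)\ge5n]\le(2e^{-2})^n\le3^{-n}.\tag{6}$$
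As $K<2^n$, the event $\lambda(N)\ge4n$ contributes at most 1 to $\mathbb EK$.

Fix $\lambda$ as in Theorem 1 with $\lambda(N)<4n$, and let $\Gamma_\varepsilon=\{(1+\varepsilon)^j:j\in\mathbb Z\}$. For $1\le i\le K$ choose $\tau\in\Gamma_\varepsilon$ with $\tau\le\tau_i<(1+\varepsilon)\tau$. For small $\varepsilon$ we have $\tau>\tau_{i+1}$. The chosen points are then distinct, and $T_i$ carries $y(\tau)$. By Theorem 2, the arcs of $F(\tau)$ have positive flow, so $T_i\supseteq F(\tau)$.

The arc $e$ that entered in iteration $i$ is upward, and
$$y_e(\tau)=(\tau_i-\tau)\lambda(S_e)<4n\varepsilon\tau .$$
Since $y_e(\tau_i)=0$, Theorem 2 gives $x^*_e<4n\tau_i$. Thus $e\notin F(\tau)$ for small $\varepsilon$.

So, for all small $\varepsilon$, at least $K$ of the events $\mathcal E(\tau,4n\varepsilon)$, $\tau\in\Gamma_\varepsilon$, occur. Fatou's lemma and Theorem 3 give
$$\mathbb EK\le1+\liminf_{\varepsilon\to0}\sum_{\tau\in\Gamma_\varepsilon}8n\varepsilon\,\kappa(\tau)=1+8n\int_0^\infty\kappa(\tau)\frac{d\tau}\tau .$$
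Theorems 1 and 2 now give the first bound.

For integer supplies and $\lambda(N)<4n$, every $\tau_i$ with $i\le K$ exceeds $1/(4n)$, so the integral may start there. Each active cluster contains a source, so $\kappa\le\sigma$. Also $\kappa(\tau)=0$ for $\tau>2B$. This gives the second bound. □

Each iteration, including its lexicographic comparisons, takes a number of arithmetic operations polynomial in the number of nodes and arcs. Algorithm 1 is therefore strongly polynomial in expectation.

**Corollary** *Start the dual network simplex algorithm on $G_M$, with generic costs, from the tree $\{(r,v):v\in N\}$. Among the tree arcs with $x_e<0$, always remove the one maximizing $-x_e/\lambda(S_e)$. The expected number of pivots is $O(n^2\log n)$, and each pivot increases the dual objective.*

**Proof** If $T_i$ carries $y(\tau_i)$, then by (5) every arc with $x_e=y_e^{T_i}(0)<0$ is downward. Its flow vanishes at $\tau=-x_e/\lambda(S_e)$. So the rule selects the arc of Theorem 1, and the test for $\theta_2$ is the dual ratio test. The trees visited are $T_0,\dots,T_K$, and the objective increases by (4). □

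## 5 Arbitrary starting bases

In this section problem (1) has $n$ rows and $m$ columns, is nondegenerate, and has an optimal solution.

An *exterior pivot* removes any basic index $k$ with $x_k>0$ and selects the entering index by (3). By (4), exchanging $k$ for $j$ is an exterior pivot from $T$ to $T'$ if and only if
$$z(T')<z(T)\qquad\text{and}\qquad P(T')=P(T)\setminus\{j\}.\tag{7}$$
Indeed, the second condition says that $\theta=s'_k>0$ and that no reduced cost changes sign before $s_j$ reaches zero. The first then says that $x_k>0$. Conditions (7) are the properties proved for NEPSA in Theorems 1, 3 and 4 of [16].

An *exterior path* is a sequence of exterior pivots from a feasible basis to the optimal basis. A *leaving rule* must produce an exterior path on every instance. It is *blind* if its choices depend only on $A$, $b$, the bases and sets $P$ met so far, and possibly random bits. Test (2) with fixed weights is blind.

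**Theorem 5** *For every $\ell\ge1$ there is a nondegenerate uncapacitated network with $2\ell+2$ nodes and $4\ell+1$ arcs, and a feasible tree, from which every blind leaving rule makes at least $2^{\ell-1}$ pivots. The same holds for NEPSA with any weights.*

**Proof** We use a variant of the networks of Zadeh [20] and of Disser and Skutella [7]. The nodes are $u_i,v_i$ for $0\le i\le\ell$. For $i\ge1$, node $v_i$ has supply $\beta_i=3^{\ell-i}$ and $u_i$ has demand $\beta_i$. The arcs are

- $(v_i,u_{i-1})$ and $(v_i,v_{i-1})$, of cost $2^{\ell-i}$,
- $(u_{i-1},u_i)$ and $(v_{i-1},u_i)$, of cost $0$,
- one arc $p=(v_0,u_0)$, of cost $-2^\ell$.

The network is acyclic, and it is feasible without $p$.

Let $f(t)$ be the least cost of a flow with $x_p=t$. With $D_i=w_{u_i}-w_{v_i}$, duality gives
$$f(t)=\max_{D_0}\big(t(D_0-2^\ell)-\varphi(D_0)\big),\qquad \varphi(D_0)=\min\Big\{\sum_{i\ge1}\beta_iD_i:\ D_i\ge|D_{i-1}|-2^{\ell-i}\Big\}.$$
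The minimum has equality in every constraint. Otherwise we could lower some $D_i$ and raise all later ones by the same amount, which helps because $\beta_i>\sum_{j>i}\beta_j$.

The map $D\mapsto|D|-2^{\ell-i}$ sends each open half of $(-2^{\ell-i+1},2^{\ell-i+1})$ onto $(-2^{\ell-i},2^{\ell-i})$. So the convex function $\varphi$ has all $2^\ell$ distinct slopes $\sum\pm\beta_i$, and its kinks lie in $(-2^\ell,2^\ell)$. Hence $f$ is strictly decreasing on $[0,t^*]$, where $t^*=\sum\beta_i$. It has $2^{\ell-1}$ linear pieces there, with integer breakpoints.

Perturb the costs generically, and add to $b$ the supplies of a small generic positive flow on the arcs other than $p$. The problem becomes nondegenerate. For a small enough perturbation, $f$ is still decreasing with at least $2^{\ell-1}$ pieces on $[0,t^*-\tfrac12]$.

Start from the optimal tree of the problem without $p$. Then $P=\{p\}$, so the weight is irrelevant and we take it to be 1. Between consecutive values of $a$, the flow $x+td$ attains $f(t)$, so $f$ is linear there. The last value of $a$ minimizes $f$. Thus NEPSA makes at least $2^{\ell-1}$ iterations.

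Suppose a blind rule first departs from (2) at a tree $T$, by choosing $k$. Change $c_p$ so that $s_p=-\varepsilon$ at $T$, for a small generic $\varepsilon>0$. The earlier pivots increased $s_p$, so the history is unchanged and the rule can again choose $k$. Test (2) would now let $p$ enter and finish, so the optimal value is $z(T)-\varepsilon a$.

- If $h_{kp}>0$, the rule's pivot lowers the cost by $\varepsilon x_k/h_{kp}$. This exceeds $\varepsilon a$, because nondegeneracy excludes ties in (2).
- If $h_{kp}\le0$, either no arc can enter, or the cost drops by $\theta_2x_k$. This does not depend on $\varepsilon$, and exceeds $\varepsilon a$ for small $\varepsilon$.

So the rule is stuck or falls below the optimal value, and it cannot complete an exterior path. Hence every blind rule agrees with (2) on this instance. □

Short exterior paths can nevertheless be built, by running dual simplex paths backwards. For a set $R$ of columns, let $LP(R)$ be problem (1) restricted to $R$, and let $z^*(R)$ be its optimal value.

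**Theorem 6** *Let $T$ be a feasible basis with $P=P(T)\ne\emptyset$, and let $R$ be the complement of $P$. Choose $p\in P$ maximizing $z^*(R\cup\{p\})$, and let $T'$ be the optimal basis of $LP(R\cup\{p\})$. Then $P(T')=P\setminus\{p\}$.*

*Moreover, one ratio test at $T'$ yields a dual feasible basis $V$ of $LP(R)$ with the following property. If $V=V_0,\dots,V_L=T$ is any dual simplex path of $LP(R)$, then $V_L,\dots,V_0,T'$ is a sequence of exterior pivots.*

**Proof** The basis $T$ is optimal for $LP(R)$. By nondegeneracy, adding any $j\in P$ lowers the optimal value, so $j$ lies in the optimal basis of $LP(R\cup\{j\})$.

Put $\zeta=z(T')$. Let $w$ be dual feasible for $LP(R)$, and suppose it also satisfies the dual constraint of some $j\in P$. By weak duality and the choice of $p$,
$$b^{\top}w\le z^*(R\cup\{j\})\le\zeta.\tag{8}$$

Suppose the dual solution of $T'$ satisfied the constraint of some $j\in P\setminus\{p\}$. By (8) it would be dual optimal for $LP(R\cup\{j\})$. Complementary slackness would give $s_j=0$ at $T'$, contrary to genericity. Hence $P(T')=P\setminus\{p\}$.

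From $T'$, move the dual solution so that the reduced costs become $s_j-\theta h_{pj}$, with $\theta\ge0$. The dual objective becomes $\zeta+\theta x_p$, where $x_p>0$. Since $LP(R)$ is feasible, the reduced cost of some nonbasic $j\in R$ eventually reaches zero. The first such $j$ gives a basis $V=T'\setminus\{p\}\cup\{j\}$ that is dual feasible for $LP(R)$, with $z(V)>\zeta$.

Along the dual simplex path, $\zeta<z(V_0)<\dots<z(V_L)$. By (8), $P(V_i)=P$ for all $i$. So every step of the reversed sequence satisfies (7). □

Since $T'$ is feasible, Theorem 6 can be applied repeatedly. After $|P|$ rounds it gives an exterior path.

**Theorem 7** *Let (1) be nondegenerate with an optimal solution, and let $A$ be totally unimodular, as it is for the MCNFP. A randomized leaving rule reaches the optimum from any feasible basis in at most $|P|(20n^4+2)$ expected pivots, and in strongly polynomial expected time.*

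**Proof** The auxiliary problems of Theorem 6 can be solved by Tardos' algorithm [18]. It remains to find a dual simplex path of expected length at most $20n^4+1$ from any dual feasible basis $V$. We use a simpler form of the argument of Section 4.

Multiply the equations by $A_V^{-1}$, so that $A_V=I$. All tableaus and basis inverses then have entries in $\{0,\pm1\}$. Draw $\lambda$ as in Section 3.1, and follow the optimal solution $y(\tau)$ for the right-hand side $b+\tau\lambda$ as $\tau$ decreases from $\infty$ to 0. The first basis is $V$. Put $x^*=y(0)$.

Suppose $k$ leaves the basis $T$ at $\tau'>0$, and let $\alpha$ be row $k$ of $A_T^{-1}$. Then $\alpha(b+\tau'\lambda)=0$ and $\alpha\lambda>0$. So $x_k=\alpha b<0$, and the step is a dual simplex pivot. With probability one, different vectors $\alpha\in\{0,\pm1\}^n$ with $\alpha b<0$ give different values $\tau'$. The new inverse has the row $-\alpha$, and hence not the row $\alpha$. So the pivot times strictly decrease, and there are at most $3^n$ pivots. By (6), the event $\sum\lambda_i\ge5n$ contributes at most 1 to the expectation.

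Assume $\sum\lambda_i<5n$. As in Theorem 2, $|y_j(\tau')-x^*_j|\le5n\tau'$. Every $j$ with $x^*_j>5n\tau'$ therefore lies in $T\setminus\{k\}$ and has $\alpha A_j=0$. Since $b=Ax^*$,
$$|\alpha b|\le\psi(\tau'),\qquad\text{where }\ \psi(\tau)=\sum_{j:\ x_j^*\le5n\tau}x^*_j .$$
For small $\varepsilon$, take $\tau\in\Gamma_\varepsilon$ with $\tau\le\tau'<(1+\varepsilon)\tau$. At $\tau$ the entering variable has value $(1-\tau/\tau')|\alpha b|<\gamma\tau$, where $\gamma=\varepsilon\psi(2\tau)/\tau$.

Now fix $\tau$. For each dual feasible $T$ let $\mathcal C_T=\{\lambda:A_T^{-1}(b+\tau\lambda)\ge0\}$. These sets are disjoint up to probability zero. For $j\in T$, adding $\gamma A_j$ to $\lambda$ raises $y_j$ by $\gamma\tau$ and changes no other variable. Also $\rho(\lambda+\gamma A_j)\ge(1-n\gamma)\rho(\lambda)$ if $\min_i\lambda_i\ge1+\gamma$. Hence
$$\Pr[\lambda\in\mathcal C_T,\ y_j<\gamma\tau]\le n\gamma\Pr[\lambda\in\mathcal C_T]+\Pr[\lambda\in\mathcal C_T,\ \min_i\lambda_i<1+\gamma].$$
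The sum over $j\in T$ and over $T$ is at most $2n^2\gamma$.

By Fatou's lemma, the expected number of pivots is at most
$$1+2n^2\int_0^\infty\frac{\psi(2\tau)}{\tau^2}\,d\tau=1+2n^2\sum_{j:\,x^*_j>0}x^*_j\cdot\frac{10n}{x^*_j}\le1+20n^4 .\qquad□$$

For general matrices, let $\Delta(m)$ be the worst-case length of a shortest primal simplex path to the optimum. The worst case is taken over nondegenerate problems with at most $m$ columns and over their feasible bases. Define $\Delta_{\rm ext}(m)$ in the same way for exterior paths. The polynomial monotone Hirsch conjecture asserts that $\Delta$ is polynomially bounded.

Call a rule *polynomial* if, on nondegenerate rational data and from any feasible basis, it produces in polynomial time a path of length polynomial in $m$. Written in the variables $s$, the dual of (1) is again a nondegenerate problem of the form (1) with $m$ columns. So $\Delta$, and the existence of a polynomial rule, are the same for the primal and the dual simplex method.

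**Theorem 8** *We have $\Delta(m-1)\le\Delta_{\rm ext}(m)\le m(\Delta(m)+1)$. The exterior point simplex algorithm has a polynomial leaving rule if and only if the simplex method has a polynomial pivot rule.*

**Proof** The upper bound follows from Theorem 6. A polynomial simplex rule supplies the dual paths and also solves the at most $m^2$ auxiliary problems. This gives a polynomial leaving rule.

For the converse, take a problem with $m-1$ columns, a dual feasible basis $V=\{1,\dots,n\}$, and optimal basis $T_0\ne V$. Add a column $p$ with
$$A_p=-\sum_{j\in V}\delta^jA_j,\qquad c_p=\varepsilon-\sum_{j\in V}\delta^jc_j,\qquad\text{so that}\qquad s_p=\varepsilon-\sum_{j\in V}\delta^js_j .$$
Choose $\delta>0$ small, and then $\varepsilon>0$ small. A new degeneracy would make a nonzero polynomial in $\delta$, or a nonconstant linear function of $\varepsilon$, vanish. So the new problem is nondegenerate. For rational data the coefficients involved are built from subdeterminants, so values of polynomial bit length suffice.

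The new dual feasible region is a small simplex at the dual solution of $V$. On it, all old columns outside $V$ have positive reduced cost. As $V$ is not primal feasible, the new optimal basis is $T^*=V\setminus\{k\}\cup\{p\}$ for some $k$. The basis $T_0$ is feasible, with $P(T_0)=\{p\}$.

Let $T_0,\dots,T_L=T^*$ be an exterior path. For $i<L$ we have $z(T_i)>z(T^*)$, so $T_i$ is not dual feasible in the new problem. By (7), $P(T_i)=\{p\}$. Thus $T_0,\dots,T_{L-1}$ are dual feasible bases of the old problem.

The last pivot brings in $p$, so $T_{L-1}$ contains $V\setminus\{k\}$ and is adjacent to $V$. Also $z(T_{L-1})>z(T^*)\ge z(V)$. Hence $V,T_{L-1},\dots,T_0$ is a dual simplex path with $L$ pivots, which proves the lower bound. Since $T_0$ can be found in polynomial time, a polynomial leaving rule gives a polynomial dual simplex rule. □

With the monotone form of the Kalai–Kleitman bound [10] (see [19, Theorem 3.10]), Theorem 8 gives $\Delta_{\rm ext}(m)\le m^{O(\log m)}$ unconditionally.

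## 6 Conclusions and future work

The complexity of NEPSA depends on how it is started. From the tree of Section 3.1, with random weights and generic nonnegative costs, it takes $O(n^2\log n)$ expected iterations, whether or not the supplies are degenerate. From some other feasible trees it takes exponentially many for all weights, and no blind leaving rule does better. For general linear programs, exterior pivots with the entering rule (3) face the same monotone Hirsch obstacle as simplex pivots, up to a factor $m$.

These results concern the number of pivots. They do not improve the running time of Orlin's algorithm [12], and the rule of Theorem 7 is not meant for practical use. We have not analysed the textbook big $M$ start with unit weights, and we have not tested Algorithm 1 computationally. It would be interesting to know whether good weights can be computed deterministically from the supplies alone, and how far the bound of Theorem 7 can be lowered for networks.
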